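# What a Team of Learning Automata Learns When It Is Restarted Until Its Concept Is Not Empty

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm CLearn of Rajaraman and Sastry learns conjunctive concepts with a team of learning automata. Its only spurious optima are empty concepts, so its authors proposed rerunning it until the result is not empty. We ask what this loop returns. It always terminates, but it can be wrong with probability tending to one as the step size $\lambda$ tends to zero, even with independent attributes and no noise. When all attributes have equally many values and the associated ODE fails in the generic way, the loop returns a concept covering a single instance. The number of runs is then a power of $1/\lambda$, which we determine. In a second regime, where $m$ attributes tie for the fewest values, the expected number of runs is $\exp(\Theta(\lambda^{-1/(2m)}))$.**

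***Index Terms*—Absorption probabilities, concept learning, learning automata, ODE analysis, rare events, restarts.**

## I. Introduction

Stochastic learning algorithms usually guarantee only a local optimum. When the unwanted optima can be recognized, an obvious remedy is to discard them and run the algorithm again. Whether this works depends on which of several rare outcomes is least rare, and the ordinary differential equation (ODE) approximation does not decide that.

Rajaraman and Sastry [1], continuing [2] and [3], learn conjunctions with a team of linear reward-inaction automata. Under classification noise, the optimal points of their game are the target and concepts with a null set for some attribute. They conclude that looping until no null set appears ensures correct learning, and they leave termination open. Their experiments never needed a second run.

We analyze the loop when it is needed, for nominal attributes and a fixed initial state. Termination is easy. It is correctness that fails. A conservation law identifies the attributes that the ODE can drive to the null set. Suppose there are $m$ of them, out of $N$.

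1) For $m=N\ge3$ and a generic form of collapse, we find the exact exponent of $\lambda$ in the probability of learning any given part of the target. The loop returns a single positive instance (Theorem 4.1).

2) For $m<N$ and collapse onto a locally optimal plateau, a run ends nonnull with probability $\exp(-\Theta(\lambda^{-1/(2m)}))$ (Theorem 5.1). If $m=1$ and the target allows two values of that attribute, the loop is again almost always wrong (Theorem 5.2).

The closest earlier results are the local ODE analyses in [1]–[4] and the exponential absorption bounds for a single automaton [5], [6]. We borrow exponential supermartingales from the latter. That a team's expected payoff increases on average is classical [7], as is absorption at pure strategies [8]. Replicator dynamics are known to converge to weakly dominated equilibria [9]. Related phenomena are the collapse of stochastic gradient descent onto invariant sets [10] and the crossing of fitness valleys [11]. To our knowledge, neither the two rates above nor the output of the loop has been determined before.

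Our conservation law is an analog of balancedness in homogeneous networks [12]. The mechanism in Section V resembles Simon's confinement by zero-point energy [13], and the distances there are of Agmon type [14].

Section II formulates the problem and Section III gives the general analysis. Sections IV and V treat the two regimes. Section VI gives examples and a repair, and Section VII concludes.

## II. Problem Formulation

There are $N$ attributes, the $i$th taking values in a finite set $V_i$. The team has one two-action automaton for each pair $\alpha=(i,a)$, $a\in V_i$. A *concept* is a set $h$ of automata, identified with its 0–1 vector. It covers an instance $x$ if it contains $[x]=\{(i,x_i):i\le N\}$, and it is *null* if it covers nothing.

The target $h^*$ is nonnull. Its automata are *good*, the others are *bad*, and the instances it covers are *positive*. Examples $(x,y)$ are i.i.d., and we assume the following.

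A1) Every instance has positive probability, and its label is flipped with probability $\nu_x<1/2$.

A2) At least two attributes have a bad automaton.

Put $W(x)=\Pr(x,y=1)-\Pr(x,y=0)$, $w_0=\min|W|$ and $b=\Pr(y=0)$. Then $W$ is positive on positive instances and negative elsewhere. If each automaton $\alpha$ independently plays 1 with probability $p_\alpha$, the resulting concept agrees with the label with probability
$$F(p)=b+g(p),\qquad g(p)=\sum_xW(x)\prod_ip_{ix_i}.$$
By A2), no concept is the complement of the target, so $F_0=\min F>0$.

CLearn changes its state only upon agreement. Counting only those steps gives the chain
$$p'=p+\lambda(\xi-p),\qquad \xi\sim\mu_p,\qquad \mu_p(\xi)=\frac{F(\xi)}{F(p)}\mathrm{Ber}_p(\xi),\tag{2.1}$$
where $\mathrm{Ber}_p$ is the product Bernoulli law. Write $\sigma_\alpha=p_\alpha(1-p_\alpha)$ and $f=\log F$, and let subscripts on $f$ and $g$ denote partial derivatives. Then $E\Delta p_\alpha=\lambda v_\alpha(p)$, where $v_\alpha=\sigma_\alpha f_\alpha$.

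*Lemma 2.1:* The chain converges almost surely to a concept $\hat h$. From an interior state, every concept has positive probability.

*Proof:* We have $1-\mu_p(h)\le\|p-h\|_1/F_0$, and playing $h$ multiplies this distance by $1-\lambda$. So from an interior state, $h$ is played forever with positive probability. If $h$ is a nearest corner, $\mu_p(h)$ is bounded below at each such step, and for fixed $\lambda$ this probability is bounded below uniformly in $p$. Lévy's zero-one law gives convergence. ■

*Definition 2.1:* A *run* is the chain started at a fixed interior state $p^0$, for example the uniform state $p^0_\alpha=1/2$. The *loop* makes independent runs and returns the first nonnull limit.

Let $r(\lambda)=P(\hat h\text{ is nonnull})$. The loop terminates almost surely, after $1/r(\lambda)$ runs on average, and returns a nonnull $h$ with probability $P(\hat h=h)/r(\lambda)$.

*Remark 2.1:* By the same proof, stopping a run within distance $e^{-1/\lambda}$ of a corner changes its outcome with probability at most $e^{-1/\lambda}/(F_0\lambda)$. This affects none of our theorems.

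Throughout, the problem is fixed and $\lambda$ is small. The letters $c,C$ denote positive constants independent of $\lambda$.

## III. Analysis of the Algorithm

### A. Analysis of the ODE

Let $\bar p(t)$ solve $\dot p=v(p)$, $\bar p(0)=p^0$. For fixed $t_0$ and $k_0=\lceil t_0/\lambda\rceil$, the inequalities of Azuma and Gronwall give
$$P(|p(k_0)-\bar p(t_0)|>\zeta)\le Ce^{-c\zeta^2/\lambda}.\tag{3.1}$$
This remains true if the mean increments are perturbed by $O(\lambda^2)$.

Put $S_i=\sum_ap_{ia}$ and $u_i=-\sum_a\log(1-p_{ia})$. Let $I$ be the set of attributes minimizing $u_i(p^0)$, and $m=|I|$. We number the attributes so that $1\in I$. For the uniform state, $I$ consists of the attributes with fewest values.

*Theorem 3.1:* Along the ODE, $\dot u_i=g/F$ for every $i$, so the differences $u_i-u_j$ are conserved. Either $\bar p(t)\to h^*$, or the ODE *collapses*: $g(\bar p(t))<0$ for all $t$, and $S_i\to0$ exactly for $i\in I$.

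*Proof:* As $g$ is linear and homogeneous in the coordinates of attribute $i$, we have $\dot u_i=\sum_ap_{ia}f_{ia}=g/F$.

Suppose $\min_iu_i$ stays bounded away from zero. Then so does every $S_i\ge1-e^{-u_i}$. The logit of $p_\alpha$ has derivative $f_\alpha$, and a bad $\alpha=(i,a)$ has $g_\alpha\le-w_0\prod_{j\ne i}S_j\le-c$. Hence the bad coordinates tend to 0. Eventually $g_\alpha\ge c$ for every good $\alpha$, so $\bar p\to h^*$.

Otherwise $g$, which is nondecreasing along the ODE, is always negative, and $\min_iu_i$ decreases to zero. ■

*Definition 3.1:* Suppose the ODE collapses.

1) For $m=N$, it is *trapped at* an instance $z$ if $W(z)<0$, $W(x)<W(z)$ whenever $x$ differs from $z$ in exactly one attribute, and $\bar p_{ia}/\bar p_{iz_i}\to0$ for all $a\ne z_i$.

2) For $m<N$, let $q$ denote the coordinates of attributes outside $I$, and write
$$g=\sum_{x\in\prod_{i\in I}V_i}G_x(q)\prod_{i\in I}p_{ix_i}.$$
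The collapse is *flat* if $\bar q(t)\to q^\infty$ and every $G_x(q^\infty)<0$.

In a flat collapse, the logits of $\bar q$ eventually move at speed at most $C\prod_{i\in I}S_i\le-C'\dot u_1$. Thus $q^\infty$ is interior.

### B. Martingale Estimates

Let $H$ be a set of automata. For $\alpha\in H$, let $\psi_\alpha$ be increasing and concave with $\psi_\alpha(0)=0$. Let $\psi_\alpha^+,\psi_\alpha^-$ be its values at $p'_\alpha$ when $\xi_\alpha=1,0$. Put
$$\bar\psi_\alpha=p_\alpha\psi^+_\alpha+(1-p_\alpha)\psi^-_\alpha,\qquad\tilde p_\alpha=p_\alpha\psi_\alpha^+/\bar\psi_\alpha,$$
with $\tilde p_\alpha=p_\alpha$ outside $H$. Directly from (2.1),
$$\mu_p(\xi)\prod_H\psi_\alpha(p'_\alpha)=\mu_{\tilde p}(\xi)\,\frac{F(\tilde p)}{F(p)}\prod_H\bar\psi_\alpha.\tag{3.2}$$
By concavity, $\tilde p_\alpha-p_\alpha=\sigma_\alpha(\psi^+_\alpha-\psi^-_\alpha)/\bar\psi_\alpha$ lies in $[0,2\lambda]$.

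For $\psi_\alpha(p)=p$ we get $\tilde p_\alpha=p_\alpha+\lambda(1-p_\alpha)$ on $H$. Let $Q_H$ be the law of the chain that draws $\xi$ from this $\mu_{\tilde p}$. Put $p_H=\prod_Hp_\alpha$ and $R_k=\prod_{l<k}F(\tilde p(l))/F(p(l))$. Up to any bounded stopping time $\tau$,
$$\frac{dP}{dQ_H}=\frac{p_H(0)R_\tau}{p_H(\tau)}.\tag{3.3}$$

*Lemma 3.2:* From any interior state $p$, the following hold.

1) $P(g(\hat h)\le g(p)-u)\le e^{-u/(N\lambda)}$. In particular, if $g(p)\ge N\lambda$, then $\hat h$ is nonnull with probability at least $1/2$.

2) $P(\hat h\supseteq H)\le C\prod_{H\cap h^*}\min(1,p_\alpha/\lambda)\prod_{H\setminus h^*}p_\alpha$.

3) Let $[x]\subseteq H\subseteq h^*$ and $\ell_i=p_{ix_i}$, and let $B_i$ be the sum of the bad coordinates of attribute $i$. Except with probability
$$C\sum_i\frac{B_i}{\ell_i}+\sum_{(i,a)\in H}\exp\Big(-\frac{c\,p_{ia}}{\lambda}\prod_{j\ne i}\ell_j\Big),$$
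no coordinate in $H$ ever falls below half its initial value, and $H\subseteq\hat h\subseteq h^*$.

*Proof:* 1) Expand $F(\xi)$ and $g(p')$ in the products $\prod_{\alpha\in A}(\xi_\alpha-p_\alpha)$, which are orthogonal under $\mathrm{Ber}_p$. With $e_A=(\partial_Ag)^2\prod_A\sigma_\alpha/F(p)$, and using $F\le1$,
$$E\Delta g=\sum_{A\ne\emptyset}\lambda^{|A|}e_A,\qquad E(\Delta g)^2\le\sum_{A\ne\emptyset}\lambda^{2|A|}e_A\le\lambda E\Delta g.$$
Also $|\Delta g|\le N\lambda$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the process $e^{-g/(N\lambda)}$ is a supermartingale.

2) Condition on all actions except $\xi_\alpha$. The odds of $\xi_\alpha=1$ are at most $F_0^{-1}p_\alpha/(1-p_\alpha)$. For $K=4/F_0$,
$$\frac{e^{Kp}-1}{p}\ge\frac{1-e^{-K(1-p)}}{F_0(1-p)}.$$
Indeed, for $p\le1/2$ the sides are at least $K$ and at most $2/F_0$. For $p>1/2$ they are at least $K^2/4$ and at most $K/F_0$. Hence $1-e^{-Kp_\alpha/\lambda}$ does not increase in conditional mean. For bad $\alpha$, neither does $p_\alpha$, because $g_\alpha\le0$.

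Treating the factors one at a time shows that the product of these functions over $H$ is a supermartingale. Its limit is at least $c$ when $\hat h\supseteq H$.

3) Each $B_i(k)$ is a nonnegative supermartingale, so it ever exceeds $\eta\ell_i$ with probability at most $B_i/(\eta\ell_i)$. Stop when this happens or a coordinate in $H$ is halved. Before then, if $A_j\ge\ell_j/2$ is the sum of the good coordinates of attribute $j$, every good $\alpha=(i,a)$ has
$$g_\alpha\ge\big(w_0+1-(1+2\eta)^{N-1}\big)\prod_{j\ne i}A_j\ge\theta_i:=w_02^{-N}\prod_{j\ne i}\ell_j$$
for a small fixed $\eta$. For $|\theta|\le1$,
$$Ee^{-\theta(\xi_\alpha-p_\alpha)}\le1-\theta\sigma_\alpha(g_\alpha-\theta)/F.\tag{3.4}$$
So the stopped process $e^{-\theta_ip_\alpha/\lambda}$ is a supermartingale, which bounds the probability of halving. If we never stop, Lemma 2.1 gives $H\subseteq\hat h\subseteq h^*$. ■

If $\bar p\to h^*$, then (3.1) and part 3) show that the first run finds $h^*$ with probability tending to one. We now turn to collapse.

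## IV. The Case in Which All Attributes Collapse

Suppose the ODE is trapped at $z$. Let $z^{ia}$ be $z$ with its $i$th value replaced by $a$, and define
$$\gamma_{ia}=\frac{W(z^{ia})}{W(z)},\qquad\beta(H)=\frac1N\Big(\sum_{\alpha\in H}\gamma_\alpha-|H\cap h^*|\Big).$$
Thus $\gamma_\alpha=1$ on $[z]$ and $\gamma_\alpha>1$ elsewhere. Let $\beta_0>0$ be the minimum of $\beta([x])$ over positive instances.

*Theorem 4.1:* Let $N\ge3$ and let the ODE be trapped at $z$.

1) For every nonnull $h\subseteq h^*$, $P(h\subseteq\hat h\subseteq h^*)=\lambda^{\beta(h)+o(1)}$.

2) $r(\lambda)=\lambda^{\beta_0+o(1)}$.

3) With probability at least $1-\lambda^c$, the loop returns $[x]$ for a single positive instance $x$ attaining $\beta_0$. It returns $h^*$ with probability $\lambda^{\beta(h^*)-\beta_0+o(1)}$.

The idea is that the conservation law carries all attributes down together to the scale $\lambda^{1/N}$, where noise and drift are comparable. The team can recover from there, but only the coordinates that survived the descent take part.

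Put $T=(K\lambda^{1/N})^{1-N}$ and $n=\lfloor T/\lambda\rfloor$.

*Lemma 4.2:* For small $\delta>0$ there are $t_0,K_0$ with the following property. If $K_0\le K\le\log^2(1/\lambda)$, then under $P$ or any $Q_H$, with probability at least $1-Ce^{-cK}$, all steps $k_0\le k\le n$ satisfy
$$|p(k)|\le Ct^{-1/(N-1)}\le\delta,\qquad f_\alpha(p^*)=-\frac{\gamma_\alpha+O(\delta)}{(N-1)t}.\tag{4.1}$$
Here $t=\lambda k$, $p^*$ is any state with coordinates within $2\lambda$ of $p(k)$, and the constants in (4.1) do not depend on $\delta$.

*Proof:* Put $s=p_{1z_1}$, $\omega=|W(z)|/b$ and $\bar s(t)=((N-1)\omega t)^{-1/(N-1)}$. Along the ODE the $u_i$ are equal. Hence $p_{iz_i}\sim s$, $\dot s\sim-\omega s^N$ and $s\sim\bar s$.

Choose $t_0$ so that $\bar s(t_0)\le\delta^2$ and the ODE at $t_0$ has $s=(1+O(\delta))\bar s$ and $p_\alpha\le\delta s/4$ outside $[z]$. Put $\zeta=\sqrt K\lambda^{1/N}$, and choose $K_0$ so that $\zeta\le\delta^2\bar s(T)$.

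After $k_0$, stop the chain at $n$ or at the first failure of
$$p_\alpha\le\delta s\quad(\alpha\notin[z]),\qquad \bar s/2\le p_\alpha\le2\bar s\quad(\alpha\in[z]).\tag{4.2}$$
The martingale parts of the stopped $p_\alpha$ and $u_i$ have jumps $O(\lambda)$. Since $N\ge3$, their total conditional variance is at most
$$C\lambda\int_0^T\bar s\,dt\le C\lambda^{2/N}.$$
Freedman's inequality [15] bounds the probability that a martingale with jumps at most $J$ and total conditional variance at most $\Sigma$ ever deviates by $\zeta$, by $2\exp(-\zeta^2/(2\Sigma+2J\zeta))$. Thus, except with probability $Ce^{-cK}$, all these martingales stay within $\zeta$, as does the deviation in (3.1). We work on this event.

The mean increments of $p_\alpha$ and $u_i$ are $\lambda v_\alpha+O(\lambda^2)$ and $\lambda g/F+O(\lambda^2)$. The errors sum to $O(\lambda T)=O(\zeta)$. Hence $u_i-u_j=O(\zeta)$ up to and including the stopping step. This gives
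$$p_{iz_i}=(1+O(\delta))s,\qquad f_\alpha(p^*)=-\omega\gamma_\alpha s^{N-1}(1+O(\delta)).$$

Let $\check p(k)=p(k_0)+\lambda\sum_{k_0\le l<k}v(p(l))$, and let $\check s$ be its $(1,z_1)$ coordinate. Since $\check p-p=O(\delta^2\bar s)$, we have $\Delta\check s=-\lambda\omega\check s^N(1+O(\delta))$. Summing the increments of $\check s^{1-N}$ gives $s=(1+O(\delta))\bar s$.

If $\alpha\notin[z]$ and $\check p_\alpha\ge\delta\check s/4$, then
$$\Delta\check p_\alpha/\check p_\alpha=(\gamma_\alpha+O(\delta))\,\Delta\check s/\check s,$$
so $\check p_\alpha/\check s$ decreases. This ratio moves by $O(\lambda)$ per step, so it stays below $\delta/2$. Therefore (4.2) does not fail, and (4.1) follows. ■

*Proof of Theorem 4.1:* Let $E_k$ be the event that (4.1) holds through step $k$. On $E_k$, for $n/2\le k\le n$, the mean value theorem gives
$$\log R_k=O(1)-\sum_H\frac{\gamma_\alpha+O(\delta)}{N-1}\log T,\quad\text{so}\quad R_k=\lambda^{\sum_H\gamma_\alpha/N+O(\delta)}.\tag{4.3}$$

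*Upper bound.* Take $K=\log^2(1/\lambda)$, so that $P(E_n^c)$ is smaller than every power of $\lambda$. Let $H$ be arbitrary, and put $A_k=2\lambda+(n-k)\lambda^2/8$ and
$$\Psi_k=\prod_{H\cap h^*}\big(1-e^{-p_\alpha(k)/A_k}\big)\prod_{H\setminus h^*}p_\alpha(k).$$
A Bernoulli variable with mean $p\le1/2$ satisfies $\log Ee^{-t(\xi-p)}\ge t^2p/8$ for $0\le t\le1/2$, because the second derivative of the left side is at least $p/4$. Taking $t=\lambda/A_{k+1}$ shows that the Bernoulli average of $1-e^{-p'/A_{k+1}}$ is at most $1-e^{-p/A_k}$.

On $E_k$ we have $F(\tilde p)\le F(p)$ by (4.1). So (3.2) makes $\Psi_k1_{E_k}$ a supermartingale for $k_0\le k\le n$. With $l=\lceil n/2\rceil$, Lemma 3.2(2) gives
$$P(\hat h\supseteq H)\le P(E_n^c)+CE[\Psi_n;E_n]\le P(E_n^c)+CA_l^{-|H\cap h^*|}E[p_H(l);E_l].$$
Here $A_l=\lambda^{1/N+o(1)}$. Apply (3.3) and (4.3), and let $\delta\to0$, to get
$$P(\hat h\supseteq H)\le\lambda^{\beta(H)-o(1)}.\tag{4.4}$$

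*Lower bound.* Let $H=h\subseteq h^*$ be nonnull. Fix $K$ so that $Q_h(E_n)\ge1/2$. Put $Y=p/\lambda^{1/N}$. On $E_n$, all coordinates of $Y(n)$ are at most a constant $L$, which we may take large.

Continue under $Q_h$, giving each step the duration $\lambda^{2-1/N}$. On bounded sets, the drift of $Y$ converges uniformly to that of
$$dY_\alpha=\big(1_{\alpha\in h}+Y_\alpha g_\alpha(Y)/b\big)dt+\sqrt{Y_\alpha}\,dB_\alpha.\tag{4.5}$$
So does the covariance, since $\mathrm{Var}\,\xi_\alpha=p_\alpha+o(\lambda^{1/N})$ and distinct actions have covariance $O(\lambda^{2/N})$. The jumps tend to zero.

Without the term in $g$, the processes $4Y_\alpha$ are independent squared Bessel processes, of dimension 4 for $\alpha\in h$ and 0 otherwise. By Girsanov's theorem, up to exit from a bounded box, (4.5) has a unique law, equivalent to theirs. Convergence of drift and covariance, vanishing jumps and uniqueness imply convergence in law up to exit (the localized form of [16, Ch. 7, Th. 4.1]).

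Consider the paths that stay below $3L$ during one unit of time and end with $Y_\alpha>L$ on $h$ and $Y_\alpha<1$ elsewhere. This open set has positive probability for the Bessel processes, hence for (4.5), from every start with coordinates in $[0,L]$. By compactness and the portmanteau theorem, it has $Q_h$-probability at least $c$, uniformly over these starts and small $\lambda$.

On such paths $\log R$ changes by $O(1)$, and finally $p_h\le C\lambda^{|h|/N}$. By (3.3) and (4.3), such an endpoint is reached with $P$-probability at least $\lambda^{\beta(h)+O(\delta)}$. From there, Lemma 3.2(3) gives $h\subseteq\hat h\subseteq h^*$ except with probability $C/L+Ce^{-cL^N}\le1/2$. This proves 1).

*The output.* Choose $t$ with $g(\bar p(t))>-w_0/4$. A nonnull concept covering no positive instance has $g\le-w_0$. By (3.1) and Lemma 3.2(1), its probability is at most $Ce^{-c/\lambda}$.

Every other nonnull $h$ contains some $[x]$ with $x$ positive. The function $\beta$ is a sum of nonnegative weights, and only the automata in $[z]\cap h^*$ have weight zero. Every minimizing $[x]$ contains all of those. Hence $\beta(h)>\beta_0$ unless $h$ is itself a minimizing $[x]$. Parts 2) and 3) now follow from 1) and (4.4). ■

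Trapping is the generic form of collapse when $m=N$.

*Proposition 4.3:* For almost every $W$ with the required signs, and almost every $p^0$ with $u_1=\dots=u_N$, the ODE converges to $h^*$ or is trapped.

*Proof:* Write $-\log(1-p_\alpha)=u\chi_\alpha$, where $u$ is the common value of the $u_i$ and $\chi$ lies in a product of simplices. Then $y=p/u$ is smooth in $(u,\chi)$ and equals $\chi$ at $u=0$. After a change of time the ODE is
$$u'=ug(y),\qquad\chi_\alpha'=y_\alpha g_\alpha(y)-\chi_\alpha g(y).$$
At $u=0$ this is the replicator equation, with strict Lyapunov function $g$.

Adding $\sum_ic_{ix_i}$ to $W(x)$ adds an arbitrary linear function to $g(\chi)$. By the theorems of Sard and Fubini, for almost every $W$ all critical points of $g$ on the affine hull of each face are nondegenerate. There are then finitely many equilibria. We may also assume that $W$ takes distinct values.

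The limit set of a collapsing orbit lies in $\{u=0\}$ and is internally chain transitive. For a flow with a strict Lyapunov function and finitely many equilibria, such a set is a single equilibrium [17, Prop. 6.4].

At an equilibrium that is not a vertex, the Hessian on its face is nondegenerate with zero diagonal blocks, hence indefinite. So the linearization has a positive eigenvalue. The same holds at a vertex with a neighbor of larger $W$. By the center-stable manifold theorem, these equilibria attract a null set. The others are strict local maxima $z$ of $W$, and $W(z)<0$ because $g<0$ along the orbit. ■

## V. The Case in Which Only Some Attributes Collapse

*Theorem 5.1:* If the collapse is flat, then
$$\exp(-C\lambda^{-1/(2m)})\le r(\lambda)\le\exp(-c\lambda^{-1/(2m)}).$$

For $m=1$ we can also compare outcomes. For a good value $a$ of attribute 1, put $\kappa_a=\max(-G_a,0)/b$. Let $\kappa_*$ be the sum of these functions. The *$\kappa$-length* of a path in $q$-space is $\int\sqrt{2\kappa}\,ds$, where $ds^2=\sum dq_\alpha^2/\sigma_\alpha$. This metric is Euclidean in the angles given by $q_\alpha=(1-\cos\vartheta_\alpha)/2$.

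Let $d_a$ be the $\kappa_a$-distance from $q^\infty$ to $\{G_a\ge0\}$. Let $d_*$ be the $\kappa_*$-distance from $q^\infty$ to $\{\max_{a\in V_1}G_a\ge0\}$.

*Theorem 5.2:* If the collapse is flat and $m=1$, then
$$P(\hat h=h^*)\le e^{-(d_*-o(1))/\sqrt\lambda},\qquad r(\lambda)\ge e^{-(\min_ad_a+o(1))/\sqrt\lambda}.$$
If attribute 1 has at least two good values, the loop returns $h^*$ with probability at most $e^{-c/\sqrt\lambda}$.

Put $\varepsilon=\lambda^{1/m}$. The idea is that the attributes in $I$ must stay alive while noise moves $q$ a fixed distance. Over $n$ steps, these two requirements cost about $n\lambda^2/\varepsilon$ and $1/(n\lambda^2)$ in the exponent. The costs balance at $\varepsilon^{-1/2}$.

### A. The Upper Bound in Theorem 5.1

Let $U$ be a small neighborhood of the limit of $\bar p$. In and near $U$,
$$g_{ia}\le-c\prod_{j\in I\setminus i}S_j\quad(i\in I),\qquad|g_{ia}|\le\prod_{j\in I}S_j\quad(i\notin I).$$
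By (3.1), for large $t_0$ the state $p(k_0)$ is within $\delta$ of that limit, except with probability $Ce^{-c/\lambda}$. Run $n=\lceil\sqrt\varepsilon/\lambda^2\rceil$ more steps, stopping on exit from $U$. By Azuma's inequality, the martingale parts of all coordinates stay within $\delta$, except with probability $Ce^{-c/\sqrt\varepsilon}$.

On this event the coordinates in $I$, whose drift is negative, stay below $2\delta$. The accumulated absolute drift of $q$ is at most a constant times that of $S_1$, and this is $O(\delta)$ because $S_1\ge0$. So for small $\delta$ there is no exit.

For $x\in\prod_IV_i$, let $\Phi_x=\prod_{i\in I}\sqrt{p_{ix_i}}$. For $\psi(p)=\sqrt p$ and $p\le1/2$,
$$\frac{\bar\psi}{\psi}=1-\frac{E_{\rm Ber}(\sqrt{p'}-\sqrt p)^2}{2p}\le1-\frac{\lambda^2}{32(p+\lambda)},$$
and $\tilde p-p\ge\lambda/6$ if $p\ge\lambda$.

In $U$ we always have $F(\tilde p)\le F(p)$. If some $p_{ix_i}\le\varepsilon$, its factor $\bar\psi/\psi$ is at most $1-c\lambda^2/\varepsilon$. Otherwise $F(\tilde p)/F(p)\le1-c\lambda\varepsilon^{m-1}=1-c\lambda^2/\varepsilon$. Hence, by (3.2),
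$$E[\Phi_x(k_0+k);\text{ no exit}]\le(1-c\lambda^2/\varepsilon)^k.\tag{5.1}$$
By Lemma 3.2(2), a nonnull limit has probability at most $C\lambda^{-m/2}\sum_x\Phi_x$ from any state. Taking $k=n$ proves the bound. ■

### B. The Lower Bound for $m\ge2$

We use a barrier argument in the manner of Krylov and Safonov. Given deterministic centers $\pi(k)$ and scales $\tau_k$, put
$$w_\alpha=\sqrt{\tau\pi_\alpha},\qquad\rho=\lambda^2/\tau,\qquad y_\alpha=(p_\alpha-\pi_\alpha)/w_\alpha.$$
The *tube* is the set $\|y\|_2<1$.

*Lemma 5.3:* Suppose $\lambda\le\tau\le\pi_\alpha/4$ and $\pi_\alpha\le1-c$, and that $\tau$ and $\lambda/w_\alpha$ tend to zero uniformly in $k$. Suppose that in the tube
$$|\Delta w_\alpha|+|\lambda v_\alpha(p)-\Delta\pi_\alpha|\le C\rho w_\alpha.\tag{5.2}$$
If $\|y(0)\|_2\le1/2$, the chain stays in the tube for $n$ steps with probability at least $\frac12\exp(-C\sum_{k<n}\rho_k)$.

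*Proof:* By (5.2), $\Delta y$ is a centered vector plus $O(\rho)$. The density of $\mu_p$ with respect to $\mathrm{Ber}_p$ lies in $[F_0,1/F_0]$, and $\sigma_\alpha\asymp\pi_\alpha$ in the tube. So the covariance of this vector has all eigenvalues of order $\rho$.

Let $Z=1-\|y\|_2^2$ and $D=\Delta Z$. It follows that $ED\ge-C_1\rho$, that $|D|\le\eta$ for some $\eta\to0$, and that $ED^2\ge c_1\rho$ when $Z\le1/2$. For $Z>0$, checking the cases $D\ge-Z$ and $D<-Z$ gives
$$(Z+D)_+^2\ge Z^2+2ZD+D^2\min(1,Z/\eta).$$
If $Z$ and $\eta$ are at most $\min(1/2,c_1/(2C_1))$, the expectation of the right side is at least $Z^2$. For larger $Z$ it is at least $(1-C\rho)Z^2$. Iterate for the chain killed on leaving the tube, using $Z\le1$ and $Z(0)^2\ge9/16$. ■

*Descent.* For $t=\lambda k\le\varepsilon^{1-m}$, take $\tau=\lambda(1+t)$ and $\pi_\alpha=\bar p_\alpha(t)+4\tau$. Put $s=(1+t)^{-1/(m-1)}$, so that $\rho=\lambda s^{m-1}$ and $\tau\le Cs$.

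Flatness and Theorem 3.1 give $\dot u_1\le-cu_1^m$ for large $t$. Thus all coordinates in $I$ are $O(s)$, on the ODE path and in the tube. Between the two,
$$|f_\alpha|\le Cs^{m-1},\qquad\sqrt{\pi_\alpha\pi_\beta}\,|f_{\alpha\beta}|\le Cs^{m-1}.$$
Since $|p_\beta-\bar p_\beta|\le3w_\beta$, we get $|v_\alpha(p)-v_\alpha(\bar p)|\le Cs^{m-1}w_\alpha$. Also $\Delta\pi_\alpha=\lambda v_\alpha(\bar p)+O(\lambda^2)=O(\rho\pi_\alpha)$ and $\Delta\tau=\lambda^2=\rho\tau$. These estimates give (5.2). Finally, $y(0)\to0$, and
$$\lambda/w_\alpha\le\min\big\{(1+t)^{-1},\sqrt{\lambda/\bar p_\alpha(t)}\big\}\to0$$
uniformly. This stage has $\sum\rho=O(\log(1/\lambda))$.

*Travel.* Now freeze $\tau\asymp\varepsilon$ and move $\pi$ linearly for $\lceil\sqrt\varepsilon/\lambda^2\rceil$ steps. In $I$, the good coordinates end at $L\tau$ and the bad ones at $4\tau$. Outside $I$, they end at $1/2$ and $1/L$, respectively. Here $L$ is a large constant.

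All $\lambda v_\alpha$ are $O(\lambda\varepsilon^m)=O(\lambda^2)$. In $I$, we have $\rho w_\alpha\asymp\lambda^2$ and $\Delta\pi_\alpha=O(\lambda^2\sqrt\varepsilon)$. Outside $I$, we have $\rho w_\alpha\asymp\lambda^2/\sqrt\varepsilon$ and $\Delta\pi_\alpha=O(\lambda^2/\sqrt\varepsilon)$. So (5.2) holds, and $\sum\rho=O(\varepsilon^{-1/2})$.

Apply Lemma 5.3 to the two stages together. At the end of the tube, each attribute has a ratio $O(1/L)$ of bad to good mass, so $g\ge c(L\varepsilon)^m\ge N\lambda$. Lemma 3.2(1) completes the proof for $m\ge2$. The case $m=1$ follows from Theorem 5.2. ■

### C. Proof of Theorem 5.2

Write $p_a=p_{1a}$ and $S=S_1$, so that $F=b+\sum_ap_aG_a(q)$. Given that no automaton of attribute 1 plays 1, we have $F(\xi)=b$, and the other actions are independent Bernoulli variables.

*Upper bound.* Let $\Omega=\{\max_{a\in V_1}G_a\le-\delta\}$, on which $\kappa_*\ge\delta$ and $F\le b$. Let $d(q)$ be the $\kappa_*$-distance from $q^\infty$. In the angles $\vartheta$ it is Lipschitz, with $|\nabla d|^2\le2\kappa_*$ almost everywhere.

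Extend $d$ evenly and periodically, convolve with a product Fejér kernel of high order, and multiply by $1-\delta$. This gives a polynomial $\phi(q)$ with $\phi=d+O(\delta)$ and
$$\tfrac12\sum\sigma_\alpha(\partial_\alpha\phi)^2\le\kappa_*-\delta^2\quad\text{on }\Omega.$$

Let $H$ be the good automata of attribute 1, and put $\Psi=p_H\exp((\phi+KS)/\sqrt\lambda)$. Suppose $q\in\Omega$ and $S\le1/2$. By (3.2),
$$\frac{E\Psi(p')}{\Psi(p)}=\frac{F(\tilde p)}{F(p)}E_{\mu_{\tilde p}}e^X,\qquad X=\frac{\Delta\phi+K\Delta S}{\sqrt\lambda}=O(\sqrt\lambda).$$
The first factor is at most $1-\lambda\kappa_*+O(\lambda S)$. Under $\mu_{\tilde p}$,
$$E\Delta\phi=O(\lambda S+\lambda^2),\qquad E\Delta S\le-\lambda\delta S/2+O(\lambda^2).$$
So for large $K$, $EX\le-\sqrt\lambda S+O(\lambda^{3/2})$. The conditional independence above gives $EX^2=\lambda\sum\sigma_\alpha(\partial_\alpha\phi)^2+O(\lambda S+\lambda^2)$. The whole ratio is therefore at most
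$$1-\delta^2\lambda-\sqrt\lambda S+O(\lambda S+\lambda^{3/2})\le1.$$

By (3.1), for large $t_0$ we have $\phi+KS=O(\delta)$ at step $k_0$, except with probability $Ce^{-c/\lambda}$. Stop when $q\notin\Omega$ or $S>1/2$, as must happen if $\hat h=h^*$. By compactness, and with $K$ large, at that step $\phi+KS\ge d_*-\eta(\delta)$, where $\eta(\delta)\to0$ as $\delta\to0$. Optional stopping and Lemma 3.2(2) give
$$P(\hat h=h^*)\le Ce^{-c/\lambda}+C\lambda^{-|H|}e^{-(d_*-\eta(\delta)-O(\delta))/\sqrt\lambda}.$$

*Lower bound.* Fix a good value $a$ and $\eta>0$. There is an interior $C^1$ path $\Gamma$ on some interval $[0,T]$, with $\Gamma(0)=q^\infty$, $G_a(\Gamma(T))>0$ and
$$\int_0^T\Big(\frac12\sum\frac{\dot\Gamma_\alpha^2}{\sigma_\alpha}+\kappa_a(\Gamma)\Big)dt\le d_a+\eta.\tag{5.3}$$
To obtain it, take a nearly shortest path to $\{G_a\ge0\}$. Extend it at no cost by lowering the bad coordinates to 0 and then raising the good ones. Move it slightly into the interior, smooth it, and traverse it at speed $\sqrt{2\kappa_a+\eta'}$ for a small $\eta'$.

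Fix a small $\delta$. By Section V-A and (5.1), after $O(\lambda^{-1}\log(1/\lambda))$ steps we have $S\le\lambda$ and $|q-q^\infty|\le\delta$ with probability at least $1/2$. Also $p_a\ge\lambda^C$, since one step shrinks it by at most the factor $1-\lambda$. Restart the clock at such a state.

Let $Q=Q_{\{(1,a)\}}$ and $\theta=\lambda^{1/4}$. Let $Q'$ draw $\xi$ from $\mu_{p^\sharp}$, where $p^\sharp=(1-\theta)\tilde p$ on attribute 1 and $q^\sharp=q+\sqrt\lambda\,\dot\Gamma(k\lambda^{3/2})$. Stop with *failure* if $S>\lambda^{2/3}$ or $|q-\Gamma(k\lambda^{3/2})|>2\delta$. Otherwise stop with *success* when $g\ge N\lambda$ or $k=n=\lfloor T\lambda^{-3/2}\rfloor$.

Before stopping, $g(p^\sharp)\le C\lambda$ and $S^2\le\lambda$. So under $Q'$,
$$E\Delta S\le\lambda(C\lambda-\theta S),\qquad E(\Delta S)^2\le C\lambda^2(S+\lambda).$$
For small $c$, the process $e^{c\theta S/\lambda}$ is multiplied in mean by at most $1+C\theta\lambda-c\theta^2S/2$. Its mean increment is thus at most $C\theta\lambda$. Hence $S$ causes failure with probability at most $Cn\exp(-c\lambda^{-1/12})$.

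Moreover, $E\Delta q=\lambda^{3/2}\dot\Gamma+O(\lambda^{5/3})$, and the martingale part of $q$ has total variance $O(\sqrt\lambda)$. Therefore $Q'(\text{success})\to1$.

The law $\mu_{p^\sharp}$ is an exponential tilt of $\mu_{\tilde p}$ by a linear form in $\xi$. Its coefficients are $O(\theta)$ on attribute 1 and $\sqrt\lambda\,\dot\Gamma_\alpha/\sigma_\alpha+O(\lambda)$ elsewhere. The relative entropy per step is $\frac12+O(\theta)$ times the variance of this form. The part from attribute 1 has variance $O(\theta^2\lambda^{2/3})=o(\lambda)$. So the total relative entropy satisfies
$$\sqrt\lambda\,\mathcal H(Q'|Q)\le\frac12\int_0^T\sum\frac{\dot\Gamma_\alpha^2}{\sigma_\alpha}\,dt+O(\delta)+o(1).$$
By the entropy inequality, $-\log Q(\text{success})\le(\mathcal H+\log2)/Q'(\text{success})$. On success, also,
$$\sqrt\lambda\log R\ge-\int_0^T\kappa_a(\Gamma)\,dt-O(\delta)-o(1).$$

From a successful endpoint, a nonnull limit has probability at least $p_ae^{-o(1/\sqrt\lambda)}$. If $g\ge N\lambda$, this is Lemma 3.2(1). Otherwise $k=n$ and $G_a(q)\ge c$. For the next $j=\lceil C\lambda^{-1/3}\rceil$ steps, require that $a$ be the only value of attribute 1 to play 1. This has probability at least $cp_a(c\lambda)^j$ and moves $q$ by $o(1)$. It yields $g\ge cj\lambda-\lambda^{2/3}\ge N\lambda$, so Lemma 3.2(1) applies again.

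The factor $p_a$ cancels the denominator in (3.3). Combining these estimates with (5.3), and letting $\delta$ and then $\eta$ tend to zero, gives $r(\lambda)\ge e^{-(d_a+o(1))/\sqrt\lambda}$.

*Comparison.* If $G_a\ge0$ for a bad value $a$, then some other attribute has $S_j=0$, and all the $G$'s vanish. So every path in the definition of $d_*$ ends in $\{G_a\ge0\}$ for some good $a$. It must also leave a fixed ball about $q^\infty$. With two good values, $\sqrt{2\kappa_*}\ge\sqrt{2\kappa_a}+c$ on this ball. Hence $d_*>\min_ad_a$. ■

## VI. Application to Independent Attributes

Take the uniform initial state, independent attributes with laws $D_i$, and a constant noise rate $\nu\in[0,1/2)$. Let $M_j=\sum_aD_j(a)p_{ja}$, and let $\varrho_j$ be the fraction of $M_j$ due to good values. Then
$$g_{ia}=-(1-2\nu)D_i(a)\Big(1-2\cdot1_{(i,a)\in h^*}\prod_{j\ne i}\varrho_j\Big)\prod_{j\ne i}M_j.\tag{6.1}$$

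*Problem 1:* Let there be $N\ge3$ Boolean attributes with $D_i(1)=\theta_i>1/2$. Let the target be $\bigwedge_{i\in J}[x_i=1]$, where
$$\Pi:=\prod_{i\in J}\theta_i<\min_{i\in J}\theta_i-\tfrac12.$$
In the region where all $p_{i1}\le p_{i0}$, we have $\varrho_j\le\theta_j$ for $j\in J$. Since $\theta_i-2\Pi>1-\theta_i$ on $J$ and $\Pi<1/2$, (6.1) gives $g_{i1}\le(1+c)g_{i0}<0$ for every $i$.

So the region is invariant, all coordinates decrease, and the ODE collapses. The logit of $p_{i1}$ is at most $1+c$ times that of $p_{i0}$, so $p_{i1}/p_{i0}\to0$. As $|J|\ge2$, the ODE is trapped at $z=(0,\dots,0)$, with $\gamma_{i1}=\theta_i/(1-\theta_i)$. By Theorem 4.1, with probability tending to one, *the loop returns the concept that covers only the least probable positive instance*.

For example, take $N=10$, $|J|=5$ and all $\theta_i=2/3$. The loop makes $\lambda^{-1/2+o(1)}$ runs on average and returns the target with probability $\lambda^{1/2+o(1)}$.

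The error can be large. Let all $\theta_i=\theta$, with $|J|$ as small as the condition allows and one attribute outside $J$. The returned concept misclassifies a random instance with probability $\theta\Pi$, which tends to $1/2$ as $\theta\to1$.

*Problem 2:* Take the uniform distribution on $m\ge1$ Boolean and four ternary attributes. The target fixes the value of each ternary attribute and is arbitrary on the Boolean ones.

By symmetry, along the ODE all good ternary coordinates have the same odds $o_+$, and all bad ones have odds $o_-$. Let $\varrho$ be the common ternary value of $\varrho_j$, initially $1/3$. As long as $\varrho^3\le1/4$, (6.1) shows that all coordinates decrease and that $o_-\le o_+\le\sqrt{o_-}$.

The conservation law gives $(1+o_+)(1+o_-)^2\ge2$, which forces $o_->1/9$. Then $o_+/o_-<3$, so $\varrho<3/5$ and $\varrho^3<0.216$. The condition therefore persists forever. The ODE collapses, and since $2\varrho^4<1$ in the limit, the collapse is flat.

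The loop needs $\exp(\Theta(\lambda^{-1/(2m)}))$ runs on average, so every exponent $1/(2m)$ occurs. If $m=1$ and the Boolean attribute is irrelevant, it returns the target with probability at most $e^{-c/\sqrt\lambda}$.

The failure can be removed by the familiar device of starting from a positive example [18].

*Proposition 6.1:* Begin each run by drawing examples until one, $x$, is labeled 1. Start from $1/2$ on $[x]$ and $\sqrt\lambda$ elsewhere, and abandon the run if a coordinate of $[x]$ falls below $1/4$. Under A1) and A2) alone, this loop returns $h^*$ with probability $1-O(\sqrt\lambda)$, after $O(1)$ runs on average.

*Proof:* The instance $x$ is positive with probability at least $c$. In that case, Lemma 3.2(3) with $H=h^*$ shows that the run returns $h^*$ with probability $1-O(\sqrt\lambda)$. Otherwise some bad $\alpha\in[x]$ has $g_\alpha\le-c$ until the run is abandoned. By (3.4), $e^{cp_\alpha/\lambda}$ is a supermartingale until then. A run that is never abandoned has $p_\alpha\to1$, which has probability at most $e^{-c/(2\lambda)}$. ■

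## VII. Discussion

The description of the optimal points in [1]–[3] does not justify the loop. Conditioning on a nonnull limit favors the cheapest ways of surviving collapse, and these lose parts of the target. In the problems above, a smaller step size makes the loop asymptotically both slower and less reliable.

Our results concern a fixed problem with nominal attributes, restarted from a fixed state, as $\lambda\to0$. They do not cover $m=N=2$, or collapses that are neither trapped nor flat. For flat collapse with $m\ge2$ we have determined the order of $\log r(\lambda)$, but not the concept returned. Linear attributes, which are learned by continuous action automata, remain to be studied.
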